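# Exact Stability Conditions for Small Cell Networks with General Inter-Cell Mobility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a finite network of Processor-Sharing cells with moving users is stable. Users arrive as a Poisson process and are mutually independent. The data volume, path and time in the network of a user have an arbitrary joint distribution, subject to a first-moment condition which is itself necessary. We show that the network is stable if and only if, for every nonempty set of cells, the traffic that would be stranded in this set if it were switched off is less than its capacity. The same quantities identify the congested cells and the growth rate of the backlog. The condition is explicit when users who never leave spend an infinite time in each cell they visit. For one cell, it extends the stability theorem of Olivier and Simonian from exponential to general distributions. Two further results concern their Markovian models. At critical static load, the single cell is null recurrent or transient according to an explicit threshold on the mobile traffic. The handover equations of a heterogeneous network have at most one solution, whose existence we characterize.

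## I. Introduction

When cells are small, one data transfer is often served by several base stations in turn. Some users never move, some circulate within a district, some settle after a short trip, and others leave the covered area. The traffic that a cell must carry then depends on how much service its users have obtained elsewhere, so that it cannot be read off the offered loads.

Olivier and Simonian [1] model one such cell by a multi-class Processor-Sharing (PS) queue with impatience. For exponential volumes and sojourn times, they prove that it is stable if and only if the load $\rho_S$ of static users is below 1 [1, Prop. III.1]. They describe a network approximately, by linking such queues through fixed-point equations, and leave the solvability of these equations open. The aim of this paper is to find the stability condition of the network itself, for general distributions and with no approximation of the handover flows.

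Capacity regions under ergodic mobility are studied in [2], [3], where rates may also depend on the position within a cell, a feature not considered here. Simatos and Tibi [4] treat one class of users with exponential volumes and irreducible Markovian paths, and prove stability when the total load is below the total capacity. For one PS queue with general impatience, Gromoll, Robert and Zwart [5] show that the overloaded fluid model converges to an equilibrium under the two conditions of Corollary II.2 below. For one representative cell with a static and a mobile class, the fixed point of [1] is known to exist and be unique when the total load is below 1 ([6], [7, Lemma 2.3]). Its heavy traffic behavior is analyzed in [7], [8].

Our method uses the backward construction of Loynes [9], which Moyal [10] applied to a PS queue with varying throughput. Testing stability on saturated subsystems is an idea found in [11], [12], and our description of the congested cells parallels that of Goodman and Massey [13] for Jackson networks. The additional ingredients are a zero-one law for congestion and a balance of work between the network and its versions with some cells switched off. They require no ergodicity of the paths.

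Section II gives the main result, a necessary and sufficient stability condition for finitely many cells with Poisson arrivals and independent users. To our knowledge, no such condition was available for general paths. Section III settles the boundary case $\rho_S=1$ of the Markovian cell, and Section IV the existence and uniqueness problem for the Markovian fixed-point equations. Proofs are gathered in the Appendix.

## II. Network with mobility

### A. Cells and users

Let $\mathcal I=\{1,\dots,I\}$ be the set of cells. When cell $i$ contains $n$ active users, it shares a total rate $c_i(n)$ equally among them. We assume that $c_i(0)=0<c_i(1)$, that $c_i(n)$ is nondecreasing with finite limit $C_i=c_i(\infty)$, and that $c_i(n)/n$ is nonincreasing. The Round-Robin cell of [1] has $c_i(n)=C_i$ for $n\ge1$, and the general form allows for scheduling gains. Write $C(B)=\sum_{i\in B}C_i$ and $\bar C=\max_i C_i$.

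Users arrive according to a Poisson process with rate $\lambda$. They carry i.i.d. marks $(\Sigma,T,X)$, independent of the arrival times, where

- $\Sigma\in(0,\infty)$ is the data volume;
- $T\in(0,\infty]$ is the time after which the user leaves the network, served or not;
- $X(u)\in\mathcal I$, $0\le u<T$, is the cell occupied at age $u$. This path is right-continuous, with finitely many jumps in bounded time.

The joint distribution of $(\Sigma,T,X)$ is arbitrary, so that any number of classes is covered. A user is *active* until it has received $\Sigma$ or reached age $T$. We denote by $R$ the set of cells in which the path $X$ spends an infinite time. Thus $R\ne\emptyset$ exactly when $T=\infty$.

Let $\mathbf N^s(t)=(N_i^s(t))_{i\in\mathcal I}$ count the active users at time $t$ when the network starts empty at time $s$. The network is *stable* if the family $(\mathbf N^0(t))_{t\ge0}$ is tight. Each user remains active for at least $\min(\Sigma/\bar C,T)$, so comparison with an M/G/$\infty$ queue shows that stability requires

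$$\mathbb E\min(\Sigma,T)<\infty. \tag{1}$$

### B. Stability condition

To *switch off* a set $B$ of cells means that they serve nobody, while users keep moving through them. Start the resulting network empty at time $s<0$, add an independent tagged user at time 0, and let $U^{B,s}(t)$ be the volume it has received by time $t$. The *traffic stranded in $B$* is

$$W(B)=\lambda\lim_{s\to-\infty}\mathbb E\big[\Sigma-U^{B,s}(\infty)\,;\ \emptyset\ne R\subset B\big]. \tag{2}$$

The limit is monotone by Lemma A.1 and finite under (1). It involves only the service rates of cells outside $B$. Set $\Delta(B)=W(B)-C(B)$, so that $\Delta(\emptyset)=0$.

**Theorem II.1.** *Assume (1). The function $\Delta$ has a maximizer $A\subset\mathcal I$ which contains all other maximizers, and the following hold.*

*(a) For $i\in A$, $N_i^0(t)\to\infty$ in probability as $t\to\infty$. The vector $(N^0_j(t))_{j\notin A}$ converges in distribution to a finite vector, which is zero with positive probability.*

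*(b) In the network started empty at time 0, let $V(t)$ be the volume still owed at time $t$ to users with $T=\infty$. Then $V(t)/t\to\Delta(A)$ almost surely.*

*(c) The network is stable if and only if*

$$W(B)<C(B)\quad\text{for every nonempty }B\subset\mathcal I. \tag{3}$$

*In that case it has a unique finite stationary regime. Started from any finite population, it coincides with this regime after an almost surely finite time.*

The proof is given in Appendix A. The theorem includes the boundary of the stability region, where some cells are congested although the backlog grows sublinearly. Independence between users cannot be dropped: if all of them alternate in step between two cells, one of the two is always idle.

### C. Explicit forms

A user whose path stays in $B$ receives nothing when $B$ is switched off. Hence

$$\lambda\mathbb E[\Sigma;\ T=\infty,\ X\text{ stays in }B]\ \le\ W(B)\ \le\ W_+(B):=\lambda\mathbb E[\Sigma;\ \emptyset\ne R\subset B]. \tag{4}$$

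Call the mobility *recurrent* if, almost surely on $\{T=\infty\}$, the path visits only cells of $R$. Nothing is required of users with $T<\infty$. The two bounds in (4) then agree.

**Corollary II.1.** *Assume (1). If $W_+(B)<C(B)$ for every nonempty $B$, the network is stable. For recurrent mobility, $W=W_+$ and this condition is also necessary.*

For instance, let cell $i$ receive static traffic of intensity $s_i$. Add traffic of intensity $r$ from users with $R=\mathcal I$, and any traffic satisfying (1) from users who eventually leave. The network is stable exactly when $s_i<C_i$ for all $i$ and $r+\sum_i s_i<C(\mathcal I)$. The roaming users may spend a vanishing fraction of their time in some of the cells.

With a single cell, mobility is always recurrent.

**Corollary II.2.** *A PS queue with capacity $C$, Poisson arrivals and an arbitrary joint distribution of volume $\Sigma$ and patience $T$ is stable if and only if*

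$$\mathbb E\min(\Sigma,T)<\infty\quad\text{and}\quad\lambda\mathbb E[\Sigma;\ T=\infty]<C.$$

For finitely many exponential classes, this is [1, Prop. III.1].

Without recurrence, the loads and the sets $R$ do not determine stability. Take two Round-Robin cells. Users of class $k=1,2$ appear in cell $k$ at rate $\lambda_k$, with exponential volumes of mean $\sigma_k$. They settle in the other cell after an independent exponential time with rate $\theta_k>0$.

When cell 2 is switched off, class-2 users reach cell 1 unserved, as the Poisson output of an M/M/$\infty$ queue. Cell 1 is then the queue of [1], with class 1 mobile and class 2 static. Let $H_1$ be the probability that a class-1 user leaves this queue before completion, with $H_1=1$ if $\lambda_2\sigma_2\ge C_1$. By lack of memory, $W(\{2\})=\lambda_1\sigma_1H_1$. With $H_2$ defined symmetrically, (3) reads

$$\lambda_1\sigma_1H_1<C_2,\qquad \lambda_2\sigma_2H_2<C_1,\qquad \lambda_1\sigma_1+\lambda_2\sigma_2<C_1+C_2 .$$

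For $\lambda_2=0$, cell 1 is a birth-and-death process and the condition becomes

$$\lambda_1\sigma_1<C_2+C_1(1-\pi_0),\qquad \frac1{\pi_0}=\sum_{n\ge0}\prod_{j=1}^n\frac{\lambda_1}{C_1/\sigma_1+j\theta_1}. \tag{5}$$

If $C_2<\lambda_1\sigma_1<C_1+C_2$, this holds for small $\theta_1$ and fails for large $\theta_1$.

## III. Impatience Model at critical load

The Impatience Model of [1] is one Round-Robin cell with capacity $C$ and $K$ classes. Class $k$ has arrival rate $\lambda_k>0$, exponential volumes with mean $\sigma_k$, and independent exponential sojourn times with rate $\theta_k\ge0$. It is *static* if $\theta_k=0$ and *mobile* otherwise. Let $S$ be the set of static classes, and put $\mu_k=C/\sigma_k$, $\rho_k=\lambda_k/\mu_k$ and $\rho_S=\sum_{k\in S}\rho_k$.

The numbers $(n_1,\dots,n_K)$ of active users form an irreducible Markov process. Coordinate $k$ increases at rate $\lambda_k$ and, when positive, decreases at rate $\mu_kn_k/\sum_jn_j+\theta_kn_k$.

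**Theorem III.1.** *Let $\alpha=\sum_{k\notin S}\lambda_k/\theta_k$. The Impatience Model is*

- *positive recurrent if $\rho_S<1$;*
- *null recurrent if $\rho_S=1$ and $\alpha\le1$;*
- *transient if $\rho_S=1$ and $\alpha>1$, or if $\rho_S>1$.*

The first case is due to [1], and the others are proved in Appendix B. The threshold has a simple interpretation. A crowded cell holds about $\alpha$ mobile users on average. Facing $\ell$ static users, they take a fraction close to $\alpha/\ell$ of the capacity, and a drift of this order competes with the fluctuations of a critical queue.

Lemma 2.1 of the preprint [7] states, with the proof omitted, that the two-class model is null recurrent whenever $\rho_S=1$. Theorem III.1 shows that the restriction $\alpha\le1$ is needed. The heavy traffic theorem of [7] concerns loads below 1 and is not affected.

## IV. Mobility Model

### A. Heterogeneous network

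In the Mobility Model of [1], each cell is an Impatience Model and handover flows are treated as Poisson. We call a pair $x=(i,k)$ of a cell and a class a *state*. It has fresh arrival rate $\lambda^0_x\ge0$, mobility rate $\theta_x\ge0$ and mean volume $\sigma_x=\sigma_k$. A user leaving $x$ moves to a state $y$ of the same class with probability $p(x,y)$, and quits the network with probability $q_x=1-\sum_yp(x,y)$.

Let $a=(a_x)$ be a vector of total arrival rates. Cell $i$ is *stable under $a$* if its static load is below 1. In that case $F_{i,k}(a)=\theta_{i,k}\mathbb E(N_k)$ denotes its stationary handover rate for class $k$, which is zero for a static class. Otherwise we set $F_x(a)=a_x\mathbf 1_{\theta_x>0}$ for the states of that cell. The equilibrium equations [1, Eq. (4)] are

$$a_y=\lambda_y^0+\sum_xF_x(a)\,p(x,y)\quad\text{for all }y. \tag{6}$$

A *solution* is a finite nonnegative vector satisfying (6) under which all cells are stable.

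To switch off $B$, replace $F_x(a)$ by $a_x\mathbf 1_{\theta_x>0}$ in the cells of $B$, and call the resulting map $F^B$. Define

$$a^{B,0}=0,\qquad a_y^{B,n+1}=\lambda^0_y+\sum_xF^B_x(a^{B,n})\,p(x,y). \tag{7}$$

Let $\mathcal T_B$ be the set of states from which a path almost surely remains in the cells of $B$ forever. The counterpart of (2) is the traffic entering $\mathcal T_B$, namely the monotone limit $\widehat W(B)$ of

$$\widehat W_n(B)=\sum_{y\in\mathcal T_B}\sigma_y\Big(\lambda_y^0+\sum_{x\notin\mathcal T_B}F^B_x(a^{B,n})\,p(x,y)\Big). \tag{8}$$

**Theorem IV.1.** *System (6) has at most one solution. It has one if and only if $\widehat W(B)<C(B)$ for every nonempty $B$, and iteration (7) with $B=\emptyset$ then converges to it. If the Markovian mobility defined by $(\lambda^0,\theta,p)$ is recurrent, then*

$$\widehat W(B)=W(B)=\sum_{y\in\mathcal T_B}\sigma_y\lambda^0_y .$$

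The proof is given in Appendix C. For recurrent mobility, the Poisson approximation therefore has exactly the stability region of the true network.

### B. Homogeneous network

The representative cell [1, Eq. (5)] is the case $I=1$ with $p(x,x)=1$. Every state then belongs to $\mathcal T_{\{1\}}$.

**Corollary IV.1.** *For any number of classes, the equations of the representative cell have a solution if and only if $\sum_k\lambda_k^0\sigma_k<C$. This solution is unique.*

This establishes [1, Conj. IV.1] beyond the two-class case of [6], [7]. By uniqueness in Theorem IV.1, the solution of the representative cell is also the only solution of (6) for a homogeneous network, as the reduction in [1] requires.

## V. Conclusion

For finitely many PS cells with Poisson arrivals and independent users, we have shown that **(i)** under (1), stability, the congested cells and the growth of the backlog are all determined by the function $W(B)-C(B)$; and **(ii)** for recurrent mobility, this function depends only on the traffic intensity attached to each set $R$. For the Markovian models of [1], we have shown that **(iii)** mobile users decide between recurrence and transience of a single cell at critical load; and **(iv)** the handover equations have at most one solution, with an existence criterion of the same form as (3).

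Rates that depend on interference or on the position within a cell break the balance of work used here, and remain to be treated. We have also not addressed the finiteness of stationary moments for general distributions.

## VI. Appendix

### A. Stability of the network

We prove Theorem II.1. First replace $\Sigma$ by $\min(\Sigma,\bar CT)$. A user of age $u<T$ has received at most $\bar Cu<\bar CT$, so this changes neither the service received by any user nor the volumes of users with $T=\infty$. By (1), we may thus assume $\mathbb E\Sigma<\infty$.

**(I) Comparison.** The second part of the following lemma is an instance of the principle that monotone conservative maps are contractions [14].

**Lemma A.1.** *Consider two networks started at finite times, with occupancies $\mathbf N$ and $\mathbf N'$. Suppose that every user of the first is a user of the second, and that every cell switched off in the first is switched off in the second. Then, at all times, each common user has received at least as much in the first network as in the second, and $\mathbf N\le\mathbf N'$.*

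*If no cell is switched off and the additional users have total volume $v$, then*

$$\sum_i\int\big[c_i(N'_i(t))-c_i(N_i(t))\big]\,dt\le v, \tag{9}$$

*all integrands being nonnegative.*

*Proof.* A bounded interval contains finitely many arrivals, moves and departures in the two networks, and we use induction over these events. Suppose the inequality between received volumes holds at one event. Until the next, every user active in the first network is active in the second, so $\mathbf N\le\mathbf N'$. Such a user is served at least as fast in the first network, because $c_i(n)/n$ is nonincreasing. A user no longer active in the first network has either received its whole volume there or left both networks. The inequality is thus preserved.

The left side of (9), taken up to time $t$, is the difference between the total volumes delivered. Common users contribute at most 0 to it, and additional users at most $v$. ∎

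**(II) The stationary limit.** Fix the switched-off set $B$ and omit it from the notation. Extend the arrival times $(t_n)$ to the whole line. In the network started at $s\le t_n$, let $U_n^s(t)$ be the volume received by user $n$ by time $t$, and let $D_n^s\le\infty$ be the end of its activity. By Lemma A.1, as $s\downarrow-\infty$,

$$D_n^s\uparrow D_n,\qquad U^s_n(t)\downarrow U_n(t),\qquad \mathbf N^s(t)\uparrow\mathbf N(t)\in(\mathbb N\cup\{\infty\})^I .$$

In the limit, call user $n$ active on $[t_n,D_n)$. Then $N_i(t)$ counts the active users in cell $i$. The limit inherits the monotonicity of Lemma A.1, and its state at time $t$ depends only on users arrived by then. It also commutes with time shifts. Since a marked Poisson process is mixing, $\mathbf N$ is stationary and mixing.

Write $\mathbb E^0$ for expectation when a tagged user $(\Sigma,T,X)$ is added at time 0. Quantities without a user index refer to this user. We keep $\mathbf N$ for the occupancy without it, and write $\mathbf N^+\ge\mathbf N$ for the occupancy with it. If $\Phi_n$ is the input seen from the arrival of user $n$, and $\Phi$ the input seen from the tagged user, Mecke's formula [15] gives

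$$\mathbb E\sum_nh(t_n,\Phi_n)=\lambda\int\mathbb E^0h(t,\Phi)\,dt\qquad\text{for measurable }h\ge0 .$$

Put $r_i(n)=c_i(n)/n$ and $r_i(\infty)=0$ for $i\notin B$, and $r_i\equiv0$ for $i\in B$. By bounded convergence,

$$U(t)=\int_0^{t\wedge D}r_{X(u)}\big(N^+_{X(u)}(u)\big)\,du . \tag{10}$$

Let $Y=\Sigma-U(\infty)$ be the volume never delivered. On $\{R\subset B\}$, which includes $\{T<\infty\}$, the path spends a finite time in working cells. Bounded convergence then gives $U^s(\infty)\to U(\infty)$. In particular,

$$W(B)=\lambda\mathbb E^0[Y;\ \emptyset\ne R\subset B]. \tag{11}$$

**Lemma A.2.** *For each cell $j$, $\mathbb P(N_j(0)=\infty)$ is 0 or 1. Let $A_B$ be the set of cells outside $B$ for which it is 1. With positive probability, all cells outside $B\cup A_B$ are empty at time 0.*

*Proof.* For $L>0$, let $M_L$ count the users who arrived before $-L$, are active at time $-L$, and whose path is in cell $j$ at time 0. This variable depends only on the users arrived before $-L$ and their marks. A user counted by exactly one of $M_L$ and $N_j(0)$ has $t_n$ or $D_n$ in $[-L,0]$. By Mecke's formula, the expected number of such users is at most $2\lambda L$. Thus $\{N_j(0)=\infty\}=\{M_L=\infty\}$ almost surely for every $L$, and Kolmogorov's zero-one law applies.

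The cells outside $B\cup A_B$ contain finitely many active users at time 0. For $L$ large, there is therefore a positive probability that all of them arrived in $[-L,0]$. On this event, deleting all arrivals in $[-L,0]$ leaves these cells empty at time 0, by monotonicity. The event that they are empty after deletion thus has positive probability. It is independent of the event that no user arrives in $[-L,0]$, which has probability $e^{-\lambda L}$. On the intersection of the two, the cells are empty in the original configuration. ∎

The cells of $A_B$ serve nobody in the limit, although they work at nearly full rate when $-s$ is large. The next lemma accounts for this work.

**Lemma A.3.** $\lambda\mathbb E^0[Y;\ R\cap A_B\ne\emptyset]\ge C(A_B)$.

*Proof.* Let $Z^s$ be the total volume that the tagged user receives from cells of $A_B$ in the network started at $s$. In the network started at 0, the volume delivered by $A_B$ during $[0,t]$ goes to users arrived in $[0,t]$. Taking expectations and shifting time,

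$$\int_0^t\sum_{i\in A_B}\mathbb E\,c_i(N_i^{-u}(0))\,du\le\lambda\int_0^t\mathbb E^0Z^{-u}\,du .$$

The left integrand tends to $C(A_B)$. Hence $C(A_B)\le\lambda\limsup_{s\to-\infty}\mathbb E^0Z^s$.

Fix $L$. Almost surely, $N_i^+(u)=\infty$ for all $i\in A_B$ and almost all $u$. The part of $Z^s$ received before age $L$ therefore tends to 0. The remaining part is at most $\min(\Sigma-U^s(L),\bar C\tau_L)$, where $\tau_L$ is the time spent by the path in $A_B$ after age $L$. So

$$\limsup_{s\to-\infty}Z^s\le\min\big(\Sigma-U(L),\ \bar C\tau_L\big).$$

As $L\to\infty$, the right side tends to $Y\mathbf 1_{R\cap A_B\ne\emptyset}$. Since $Z^s\le\Sigma$, the reverse Fatou lemma concludes the proof. ∎

**Lemma A.4.** *For $B=\emptyset$, we have $Y=0$ almost surely on $\{R\not\subset A_\emptyset\}$.*

*Proof.* Condition on the mark of the tagged user, which is independent of $\mathbf N$. Take $j\in R\setminus A_\emptyset$. The set $J=\{u:X(u)=j\}$ has infinite Lebesgue measure, and $\pi=\mathbb P(N_j(0)=0)$ is positive by Lemma A.2.

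Put $\xi(u)=\mathbf 1_{N_j(u)=0}$ and $J_t=J\cap[0,t]$. By mixing, $\varepsilon_L=\sup_{u\ge L}|\mathrm{Cov}(\xi(0),\xi(u))|$ tends to 0. As in [16],

$$\mathrm{Var}\int_{J_t}\xi(u)\,du\le2L|J_t|+\varepsilon_L|J_t|^2 .$$

The average of $\xi$ over $J_t$ thus tends to $\pi$ in $L^2$, and $\int_J\xi(u)\,du=\infty$ almost surely.

Now apply (9) to the networks started at $s$ without and with the tagged user. If $u\in J$, $u<D^s$ and $\xi(u)=1$, then cell $j$ is empty in the first network and busy in the second. Hence

$$c_j(1)\int_{J\cap[0,D^s)}\xi(u)\,du\le\Sigma .$$

Letting $s\to-\infty$ shows that $D<\infty$. Since $T=\infty$, we have $U^s(D)=\Sigma$ for all $s$, so $Y=0$. ∎

**(III) Balance of work.** We now restore the superscript $B$, omitting it only when $B=\emptyset$, and we set $A=A_\emptyset$. For $j\notin B$, let $\bar c_j^B=\mathbb E\,c_j(N_j^B(0))$. By Lemma A.2, this equals $C_j$ for $j\in A_B$ and is strictly smaller otherwise.

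By (10) and Mecke's formula, $\lambda$ times the mean volume received by the tagged user in cell $j$ is the mean sum of the individual rates in that cell at time 0. This is $\bar c_j^B$ for $j\notin B\cup A_B$, and 0 otherwise. Therefore

$$\lambda\mathbb E\Sigma=\sum_{j\notin B\cup A_B}\bar c_j^B+\lambda\mathbb E^0Y^B. \tag{12}$$

Let $G=\lambda\mathbb E^0[Y;T<\infty]$ and $w=\lambda\mathbb E^0[Y;T=\infty]$. For $B=\emptyset$, (12) becomes

$$\lambda\mathbb E\Sigma=\sum_j\bar c_j-C(A)+G+w. \tag{13}$$

For general $B$, the events $\{T<\infty\}$, $\{\emptyset\ne R\subset B\}$ and $\{R\cap A_B\ne\emptyset\}$ are disjoint. Moreover, $Y^B\ge Y$ and $\bar c_j^B\ge\bar c_j$ by monotonicity. Using (11) and Lemma A.3 in (12), we obtain

$$\lambda\mathbb E\Sigma\ge\sum_{j\notin B}\bar c_j+G+W(B).$$

Subtracting (13) yields

$$\Delta(B)\le w-C(A)-\sum_{j\in B}(C_j-\bar c_j). \tag{14}$$

On the other hand, Lemma A.4 and $Y\le Y^A$ give

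$$w=\lambda\mathbb E^0[Y;\ \emptyset\ne R\subset A]\le W(A).$$

Together with (14) for $B=A$, this shows that $\Delta(A)=w-C(A)$. By (14) again, $\Delta(B)\le\Delta(A)$ for all $B$, with strict inequality if $B\not\subset A$. So $A$ is a maximizer containing all others.

**(IV) End of the proof.** The vector $\mathbf N^0(t)$ has the distribution of $\mathbf N^{-t}(0)$, which increases to $\mathbf N(0)$. Assertion (a) thus follows from Lemma A.2.

For (b), with sums over the users arrived in $[0,t]$, we have

$$V(t)=\sum_{T_n=\infty}\Sigma_n+\sum_{T_n<\infty}U_n^0(t)-\sum_j\int_0^tc_j(N_j^0(u))\,du .$$

We divide by $t$ and treat the three terms in turn.

- The first tends to $\lambda\mathbb E[\Sigma;T=\infty]$.
- In the second, $U_n^0(t)\ge U_n(t_n+L)$ if $t_n\le t-L$, and $U^0_n(t)\le U_n^{t_n-L}(\infty)$ if $t_n\ge L$. By the ergodic theorem, its limit points lie between $\lambda\mathbb E^0[U(L);T<\infty]$ and $\lambda\mathbb E^0[U^{-L}(\infty);T<\infty]$. Both bounds tend to $\lambda\mathbb E[\Sigma;T<\infty]-G$ as $L\to\infty$.
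- In the third, $\mathbf N^{u-L}(u)\le\mathbf N^0(u)\le\mathbf N(u)$ for $u\ge L$. The ergodic theorem, followed by $L\to\infty$, gives the limit $\sum_j\bar c_j$.

By (13), $V(t)/t\to w-C(A)=\Delta(A)$.

By (a), stability is equivalent to $A=\emptyset$, which is equivalent to (3). In this case $\mathbf N$ is a finite stationary regime, and by ergodicity it is empty for an infinite total time after 0. So is $\mathbf N^0\le\mathbf N$, at the same instants.

Let $\mathbf N'$ start at time 0 with finitely many users, of total volume $v$. By (9), the time during which $\mathbf N^0=0$ and $\mathbf N'\ne0$ is at most $v/\min_ic_i(1)$. There is therefore an instant at which $\mathbf N$ and $\mathbf N'$ are both empty, and the two networks coincide from then on. Applied to any other finite stationary regime, this coupling also gives uniqueness. ∎

### B. The critical Impatience Model

We prove Theorem III.1. If $\rho_S>1$, Theorem II.1(b) shows that the cell eventually never empties, so the process is transient. Assume now that $\rho_S=1$. Corollary II.2 excludes positive recurrence.

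Let $\mathcal Q$ be the generator. We use the following criteria [17, Sec. 2.2], applied to the jump chain. Suppose that $f>0$ and that $\mathcal Qf\le0$ outside a finite set. If $f$ has finite sublevel sets, the process is recurrent. If $\inf f=0$, it is transient.

**(I) Elementary drifts.** Set

$$\ell=\sum_{k\in S}n_k,\quad m=\sum_{k\notin S}n_k,\quad v=\sum_{k\in S}\frac{n_k}{\mu_k},\quad \psi=\sum_{k\notin S}\frac{n_k}{\theta_k},\quad\beta=\sum_{k\in S}\frac{\rho_k}{\mu_k},$$

$$z=\sum_{k\in S}\frac{n_k^2}{\lambda_k}-\frac{v^2}\beta=\min_{t\in\mathbb R}\sum_{k\in S}\frac{(n_k-t\rho_k)^2}{\lambda_k}.$$

All $O(\cdot)$ estimates below are for large $v$, uniformly in the state. Note that $\ell$ and $v$ are of the same order, that $z=O(v^2)$, and that static transitions have bounded rates.

The drift of $v$ is $m/(\ell+m)$. The sum of its squared jumps, weighted by their rates, is $\beta+v/(\ell+m)$. The linear form $v-\beta\ell$ vanishes at $(\rho_k)_{k\in S}$, so it is $O(\sqrt z)$. Consequently,

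$$\frac1{\ell+m}=\frac\beta v+O\Big(\frac{\sqrt z+m}{v^2}\Big). \tag{15}$$

Next,

$$\mathcal Q\sum_{k\in S}\frac{n_k^2}{\lambda_k}=2\ell-\frac2{\ell+m}\sum_{k\in S}\frac{n_k^2}{\rho_k}+O(1)=-\frac2\ell\sum_{k\in S}\frac{(n_k-\ell\rho_k)^2}{\rho_k}+O(1+m),$$

and $\mathcal Qv^2\ge0$. For some $\delta>0$, this gives the first of the estimates

$$\mathcal Qz\le-\delta\frac zv+O(1+m),\qquad\mathcal Q\psi=\alpha-m+O\Big(\frac mv\Big),\qquad\mathcal Qm^2\le-2\delta m^2+O(1). \tag{16}$$

The other two follow directly from the mobile transition rates, and the last holds in all states.

**(II) The test function.** Take $g(v)=\log\log v$ if $\alpha\le1$, and $g(v)=v^{-\epsilon}$ with $0<\epsilon<\alpha-1$ if $\alpha>1$. Put $h=\beta g'(v)/v$ and $\omega=|g'(v)|v^{-3/2}$. With a constant $\kappa>0$ to be chosen, let

$$f=g+h\psi+\omega z+\kappa\omega m^2 .$$

For both choices of $g$, we have $g''=O(|g'|/v)$ and $g'''=O(|g'|/v^2)$. Hence $\omega'=O(\omega/v)$ and $\omega''=O(\omega/v^2)$. Taylor's formula and (15) give

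$$\mathcal Qg=\beta\Big(g''+\frac{mg'}v\Big)+\omega\,O\Big((1+m)\sqrt{z/v}+1+m^2\Big).$$

Since $\mathcal Qh=O(|g'|/v^2)$, and $v$ and $\psi$ never jump together, (16) gives

$$\mathcal Q(h\psi)=\beta(\alpha-m)\frac{g'}v+\omega\,O(m).$$

We also have $\mathcal Q\omega=O(\omega(1+m)/v^2)$, while the jumps of $\omega$ and $z$ are $O(\omega/v)$ and $O(v)$ respectively. Hence

$$\mathcal Q(\omega z)\le\omega\big(-\delta z/v+O(1+m)\big).$$

Finally, the cruder bound $\mathcal Q\omega=O(\omega/v)$ gives

$$\mathcal Q(\omega m^2)\le\omega\big(-\delta m^2+O(1)\big). \tag{17}$$

In $\mathcal Qf$, the terms $\beta mg'/v$ cancel. The term $O((1+m)\sqrt{z/v})$ is at most $\delta z/v+O(1+m^2)$. Choosing $\kappa$ large enough to absorb the terms in $m^2$, we obtain

$$\mathcal Qf\le\beta\Big(g''+\frac{\alpha g'}v\Big)+O(\omega).$$

If $\alpha\le1$, the bracket is at most $-(v\log v)^{-2}$, and $\omega=v^{-5/2}/\log v$. If $\alpha>1$, the bracket equals $-\epsilon(\alpha-1-\epsilon)v^{-2-\epsilon}$, and $\omega=\epsilon v^{-5/2-\epsilon}$. In both cases $\mathcal Qf\le0$ for all large $v$.

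**(III) Conclusion.** To define $f$ everywhere, evaluate $g$, $h$ and $\omega$ at $\max(v,v_1)$, with $v_1$ large. Then (17) holds in all states. On any set where $v$ is bounded, $\omega$ is bounded below and $\mathcal Q(g+h\psi+\omega z)=O(1+m)$. Thus $\mathcal Qf\le0$ outside a finite set.

If $\alpha\le1$, then $f\ge g+\kappa\omega m^2>0$, so $f$ has finite sublevel sets and the process is recurrent.

If $\alpha>1$, minimizing over $m$ gives $h\psi+\kappa\omega m^2\ge-O(h^2/\omega)$. Hence $f\ge g/2>0$ for $v_1$ large. For $m=0$ we have $f=O(v^{-\epsilon})$, so $\inf f=0$ and the process is transient. ∎

### C. The equilibrium equations

We prove Theorem IV.1. Let $b_i(a)$ be the stationary probability that cell $i$ is busy, with $b_i(a)=1$ if the cell is unstable under $a$. Put $d_x(a)=\sigma_x(a_x-F_x(a))$.

**(I) Properties of one cell.** Here $N_k$ is the stationary number of class-$k$ users in cell $i$, $L=\sum_kN_k$ and $\mu_k=C_i/\sigma_k$.

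**(P1)** *The functions $F_x$ and $b_i$ are nondecreasing. Where cell $i$ is stable, $b_i<1$ and $b_i$ is strictly increasing in each $a_{i,k}$.*

Increasing the rates amounts to adding an independent Poisson stream of users. Monotonicity thus follows from Lemma A.1 and, across the stability boundary, from $F_x\le a_x$. With positive probability, independently of the original users, an added user arrives in $[-1,0]$ with $T>1$ and $\Sigma>C_i$. It is still active at time 0, so the probability of an empty cell strictly decreases.

**(P2)** *We have $d_x\ge0$, and $d_x\le C_i$ for a mobile state $x$ of cell $i$. Moreover $\sum_kd_{i,k}\ge C_ib_i$, with equality if the cell is stable.*

In a stable cell, flow conservation [1, Eq. (8)] reads $d_{i,k}=C_i\,\mathbb E[N_k/L;\,L>0]$. In an unstable cell, $d_x=0$ for mobile states, and the static traffic is at least $C_i$. This proves (P2).

If $a\le a'$ and cell $i$ is stable under $a'$, then (P1) and (P2) give

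$$\sum_k\sigma_k|F_{i,k}(a')-F_{i,k}(a)|\le\sum_k\sigma_k(a'_{i,k}-a_{i,k}). \tag{18}$$

**(P3)** *Let $(a^n)$ be nondecreasing. If $\lim b_i(a^n)<1$, the rates of cell $i$ converge to finite rates under which it is stable. If $\lim b_i(a^n)=1$, then $d_x(a^n)\to0$ for each mobile state $x$ of cell $i$ such that $(a^n_x)$ is bounded.*

Both claims are immediate if the cell is eventually unstable, so suppose that it is stable for all $n$. By comparison with infinite-server queues, $L$ dominates a Poisson variable with mean $\sum_ka^n_{i,k}/(\mu_k+\theta_{i,k})$. By (P2), $b_i$ is at least the static load. These two facts give the first claim.

For the second, we check that $L\to\infty$ in probability. If some rate of the cell is unbounded, this follows from the Poisson bound. If the total rate is bounded by $\Gamma$, the balance between consecutive levels of $L$ gives

$$\mathbb P(L=l)\le\big(\Gamma/\min_k\mu_k\big)^l\,(1-b_i(a^n))\to0 .$$

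For $x=(i,k)$ as in the claim, $N_k$ is dominated by a Poisson variable with bounded mean $a^n_x/\theta_x$. Hence $\mathbb E[N_k/L;\,L>0]\to0$.

**(II) Balance of work.** Write $a^n=a^{\emptyset,n}$, $\Lambda=\sum_x\sigma_x\lambda_x^0$ and $e(a)=\sum_x\sigma_xq_xF_x(a)$. By (P1) and $F^B\ge F$, the sequence $a^{B,n}$ is nondecreasing and dominates $a^n$. In particular,

$$a^{B,n}_y\le\lambda^0_y+\sum_xF_x^B(a^{B,n})\,p(x,y). \tag{19}$$

No flow leaves $\mathcal T_B$, and all states of cells outside $B$ lie outside $\mathcal T_B$. Multiply (19) by $\sigma_y$, sum over $y\notin\mathcal T_B$, and apply (P2) and then (P1). This gives

$$\sum_{j\notin B}C_jb_j(a^n)+e(a^n)+\widehat W_n(B)\le\Lambda. \tag{20}$$

For a solution $a$, summing (6) over all states with the same weights gives

$$\sum_jC_jb_j(a)+e(a)=\Lambda. \tag{21}$$

**(III) Uniqueness and necessity.** Let $a$ be a solution. By induction $a^n\le a$, so $a^n$ increases to some $a^*\le a$, which is a solution by (18). Both $a^*$ and $a$ satisfy (21), whose left side is strictly increasing in each coordinate by (P1). Hence $a=a^*$, which proves uniqueness and convergence.

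Letting $n\to\infty$ in (20) and subtracting (21), we find for nonempty $B$ that

$$\widehat W(B)\le\sum_{j\in B}C_jb_j(a)<C(B).$$

**(IV) Sufficiency.** Let $A=\{i:b_i(a^n)\to1\}$. If $A=\emptyset$, then $a^n$ converges to a solution by (P3) and (18). It is therefore enough to show that $\widehat W(A)\ge C(A)$.

Let $x\notin\mathcal T_A$ be a state of a cell in $A$. Then $x$ is mobile. Some sequence of possible moves leads from $x$ to a state $y$, possibly $x$ itself, which either lies in a cell outside $A$ or is mobile with $q_y>0$.

Suppose that $a_x^n\to\infty$. By (P2), $F_x(a^n)\to\infty$, so the arrival rate at the next state of the sequence also diverges, and so on up to $y$. This contradicts (P3) in the first case, and the bound $e(a^n)\le\Lambda$ from (20) in the second. Thus $(a_x^n)$ is bounded, and $d_x(a^n)\to0$ by (P3).

Summing (P2) over the cells of $A$ now gives

$$C(A)\le\liminf_n\sum_{x\in\mathcal T_A}d_x(a^n).$$

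Take (19) with no cell switched off, multiply by $\sigma_y$ and sum over $y\in\mathcal T_A$. Since $F(a^n)\le F^A(a^{A,n})$, we get $\sum_{x\in\mathcal T_A}d_x(a^n)\le\widehat W_n(A)$. Hence $C(A)\le\widehat W(A)$.

**(V) Recurrent mobility.** For a finite Markov chain with $T=\infty$, the set $R$ is almost surely a closed communicating class. A path therefore enters $\mathcal T_B$ exactly when $\emptyset\ne R\subset B$, up to a null event. Under recurrent mobility, such a path starts in $R$, hence in $\mathcal T_B$. So

$$W(B)=W_+(B)=\sum_{y\in\mathcal T_B}\sigma_y\lambda_y^0 .$$

For the same reason, no state outside $\mathcal T_B$ that fresh traffic can reach leads into $\mathcal T_B$. Iteration (7) vanishes on the states that fresh traffic cannot reach. The inner sums in (8) are thus zero, and $\widehat W(B)=W(B)$. ∎
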